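# A Lower Bound for Accelerated Procedures with Fixed Matrices for Uniformly Elliptic Markov Control Problems in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated procedures for a controlled Markov chain multiply the residuals of dynamic programming by matrices which are chosen once and then used for all costs. We allow these matrices to be full and to change at every cycle. For each dimension $d\ge3$ and each $\gamma<2d/(d+1)$, there is a uniformly elliptic controlled random walk, on a grid of mesh $h$, for which every such procedure needs at least $h^{-\gamma}$ cycles on some cost when $h$ is small. The ellipticity constant depends on $d$ and $\gamma$, but not on $h$. The unaccelerated iteration needs $O(h^{-2})$ cycles, and in two dimensions one fixed matrix gives $O(\log(1/h))$. Up to a logarithm, the lower bound also holds for Gauss-Seidel in any ordering, and for multigrid V-cycles with fixed bounded transfers and averaged coefficients.

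## 1. Introduction

Let $\{X_n\}$ be a controlled random walk on $\mathbb Z^d$, stopped when it leaves $S=\{x:|x|<N\}$. Throughout, $|\cdot|$ is the max norm. Fix $0<a<1/(2d)$. A control $u\in\{1,\dots,d\}$ *chooses* a coordinate. The walk then goes from $x$ to each of $x\pm e_i$ with probability

$$
p_i(u)=a\quad(i\ne u),\qquad p_u(u)=\tfrac12-(d-1)a. \tag{1}
$$

There is a running cost $k(x,u)\ge0$. The terminal cost $g(x)$ is $1$ if $|x_2|=N$, and is $0$ otherwise. Vectors indexed by $S$ are extended by $g$ when $T$ is applied, and the least cost is the unique solution of

$$
V(x)=TV(x)\equiv\min_u\Big[\sum_i p_i(u)\big(V(x+e_i)+V(x-e_i)\big)+k(x,u)\Big],\qquad x\in S. \tag{2}
$$

This is the central difference form, with mesh $h=1/N$, of a uniformly elliptic Bellman equation with controlled diagonal covariance.

Under any policy, each coordinate of $X_n$ is a martingale, and so is the squared Euclidean length of $X_n$ minus $n$. Thus the mean exit time is at most $dN^2$. If $0\le V\le1$, the Jacobi iteration $V^{n+1}=TV^n$, $V^0=0$, therefore has error at most $1/4$ after $4dN^2$ cycles.

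Kushner and Kleinman [1] proposed to speed up such iterations with a diagonal matrix $\Omega$ of acceleration factors. They noted that one chain is usually solved with many different costs, and suggested that an $\Omega$ found on one run should serve for the others. Their experiments showed a large gain, but their analysis did not say how large it could be. For the uncontrolled model problem, over-relaxation reduces the order from $N^2$ to $N$ [2], and full matrices do much better still.

We show that, for $d\ge3$ and a suitable $a$, **no sequence of matrices chosen independently of the costs reduces the worst-case number of cycles below $N^\gamma$**. Here $\gamma$ is any prescribed number less than $2d/(d+1)$. Already in three dimensions the exponent approaches $3/2$, so the order $N$ of over-relaxation is out of reach. As $d$ grows, the exponent approaches that of the Jacobi iteration. The reason is that an exit probability of a uniformly elliptic walk can compute the parity of $N^\gamma$ signs hidden in its transition probabilities.

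The closest earlier lower bound appears to be that of Goyal and Grand-Clément [3]. It concerns scalar combinations of iterates, and its example has a single control, so one suitable matrix would solve it in a cycle. Akian, Gaubert, Qu and Saadi [4] describe the spectra for which scalar acceleration succeeds in the linear problem. Under the condition of Cordes [5] there are mesh-independent preconditioners; see, e.g., Gao and Wu [6]. The multiscale examples of Nadirashvili [7], Safonov [8], and Le, Sun and Tran [9] show other ways in which nondivergence equations change in dimension three. They concern uniqueness and regularity, and do not count iterations.

Three ideas are borrowed. The use of parity against polynomials of low degree goes back to Minsky and Papert [10], and parity is used to limit the fast simulation of dynamics in [11]. Error correction by majorities is due to von Neumann [12]. Its repetition through a hierarchy of scales is in the spirit of Gács [13].

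Section 2 defines the procedures. Sections 3 and 4 deduce the lower bounds from the parity theorem, which is proved in Sections 5 and 6.

## 2. Accelerated Procedures

Write $r(W)=TW-W$ for the residual on $S$. We consider

$$
V^{n+1}=V^n+\sum_{j=0}^n\Omega_{nj}\,r(V^j),\qquad V^0=0. \tag{3}
$$

Each step of (3) counts as one cycle. Nothing is charged for finding or applying the matrices. The procedure is *fixed* if the $\Omega_{nj}$ do not depend on $k$. They may depend in any way on $N$, $d$ and $a$.

The accelerated Jacobi procedure of [1] is fixed. So are momentum and Chebyshev procedures with preassigned parameters, and all of these combined with any fixed preconditioner, such as the inverse of the Laplacian.

The accelerated Gauss-Seidel procedure (AGS) of [1] visits the states in order. It replaces $W(x)$ by $W(x)+\omega_x r(W)(x)$, always using the newest values. The semi-accelerated procedure (SAGS) completes an ordinary Gauss-Seidel cycle, and then multiplies the change at $x$ by $\omega_x$. In the red-black ordering, one cycle of either is two steps of a fixed procedure. Other orderings are treated below.

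## 3. Acceleration in the Linear Problem

Let $\mathcal P$ be the convex set of arrays $p=(p_i(x))$, $x\in S$, with $p_i(x)\ge a$ and $\sum_ip_i(x)=1/2$. For $p\in\mathcal P$, the *linear problem* is (2) with $k=0$, with $p_i(x)$ in place of $p_i(u)$, and with no minimization. Its solution $V_p(x)$ is the probability of leaving $S$ through one of the faces $|x_2|=N$. For a vector $z$ of signs, let $\chi(z)$ be the product of its entries.

**Theorem 1.** *Let $d\ge3$ and $0<\gamma<2d/(d+1)$. There are $a\in(0,1/(2d))$ and $N_0$ with the following property. For each $N\ge N_0$ there are an integer $M\ge N^\gamma$ and feedback controls $u^z$, $z\in\{-1,1\}^M$, such that*

*(i) for each $x$, the control $u^z(x)$ depends on at most one entry of $z$;*

*(ii) with $p^z_i(x)=p_i(u^z(x))$, we have $V_{p^z}(0)\ge0.9$ if $\chi(z)=1$, and $V_{p^z}(0)\le0.1$ if $\chi(z)=-1$.*

The proof is given in Sections 5 and 6.

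For the linear problem we can let the matrices in (3) depend on $p$, in either of two ways.

**(C1)** Each entry of each $\Omega_{nj}$ is a sum of functions, each of which depends on the values of $p$ at no more than $q$ states. The case $q=0$ is that of fixed matrices.

**(C2)** The $\Omega_{nj}$ are holomorphic functions of $p$ on the set of complex arrays at max-norm distance less than $\delta\le1$ from $\mathcal P$. On this set $\sum_j\|\Omega_{nj}\|_\infty\le A$ for all $n$, where $A\ge2$.

**Theorem 2.** *Take $d,\gamma,a,N$ as in Theorem 1. Suppose that (3), applied to the linear problem, gives $|V^n(0)-V_p(0)|\le1/4$ for all $p\in\mathcal P$, or merely for all $p=p^z$. Under (C1),*

$$(q+1)\,n\ge N^\gamma .$$

*Under (C2), with $c_0>0$ depending only on $d$ and $\delta$,*

$$n\log A\ge c_0N^\gamma .$$

*Proof.* Let $\langle\cdot\rangle$ denote the average over $z$, and let $F(p)$ be the computed value $V^n(0)$. By Theorem 1,

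$$
\langle\chi(z)V_{p^z}(0)\rangle\ge0.4. \tag{4}
$$

Hence $|\langle\chi(z)F(p^z)\rangle|\ge1/8$. On the other hand, a monomial which omits an entry of $z$ is orthogonal to $\chi$. So

$$
\langle\chi f\rangle=0\quad\text{for every polynomial } f(z)\text{ of degree less than }M. \tag{5}
$$

Assume (C1). By (i), the entries of $p^z$ have degree at most one in $z$, and those of $\Omega_{nj}$ have degree at most $q$. By induction, $V^n$ has degree at most $(q+1)n$. Now (5) gives $(q+1)n\ge M$.

Assume (C2). Write $p^z=\bar p+Bz$ with $B$ linear. By (i), $|Bz|\le1/4$. For $-1\le t\le1$, the array $\bar p+tBz$ lies between $p^z$ and $p^{-z}$, and so belongs to $\mathcal P$. Thus

$$G(t)=\langle\chi(z)F(\bar p+tBz)\rangle$$

is holomorphic on the set $\mathcal D$ of complex $t$ at distance less than $\delta$ from $[-1,1]$. For these arrays $|r(W)|\le C(1+|W|)$, with $C$ depending only on $d$. Therefore $|G|\le(1+CA)^n$ on $\mathcal D$.

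The coefficient of $t^j$ in $F(\bar p+tBz)$ is a polynomial of degree at most $j$ in $z$. By (5), $G$ vanishes to order at least $M$ at $0$. Let $\psi$ map $\mathcal D$ conformally onto the unit disc, with $\psi(0)=0$. Schwarz's lemma gives

$$\tfrac18\le|G(1)|\le(1+CA)^n|\psi(1)|^M .$$

Since $n\ge1$, $A\ge2$ and $|\psi(1)|<1$, the assertion follows. Q.E.D.

Condition (C1) covers block Jacobi procedures with preassigned blocks of at most $q$ states. It also covers any rule, continuous or not, which selects each factor $\omega_x$ from the coefficients at $q$ preassigned states.

Condition (C2) covers Gauss-Seidel in any preassigned ordering, and SAGS with preassigned bounded factors. Indeed, let $P_-$ contain the transitions to earlier states. Every step can be reversed with probability at least $a$, so $\|P_-^2\|_\infty\le1-a$. Hence $(I-P_-)^{-1}$ is holomorphic and bounded for a $\delta$ which does not depend on $N$.

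Now consider a multigrid V-cycle with fixed transfer matrices of bounded norm, and with a bounded number of Jacobi or Gauss-Seidel sweeps on each grid. Let its coarse transition probabilities be fixed convex averages of $p$. The cycle consists of $O(\log N)$ bounded holomorphic operations, so (C2) holds with $\log A=O(\log N)$. At least a constant times $N^\gamma/\log N$ such cycles are needed.

## 4. Analysis of the Nonlinear Iterations

**Theorem 3.** *Take $d,\gamma,a,N$ as in Theorem 1. For every fixed procedure (3) and every $n<N^\gamma$, there is a running cost $k\ge0$ for which the solution of (2) satisfies $0\le V\le1$, and*

$$|V^n(0)-V(0)|\ge0.4 .$$

*The same holds for $n$ cycles of AGS, started at zero, in the lexicographic ordering and with any factors independent of $k$, provided that $2n+2dN<N^\gamma$.*

*Proof.* First apply the procedure to the linear problems $p^z$. For (3), $V^n(0)$ has degree at most $n$ in $z$. For lexicographic AGS, $V^{n+1}(x)$ is formed from $V^n(x)$, $V^n(x+e_i)$ and $V^{n+1}(x-e_i)$. Induction shows that $V^n(x)$ has degree at most $2n+\sum_i(x_i+N)$.

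In both cases the degree is less than $M$. By (4) and (5), there is a $z$ for which the error at $0$ is at least $0.4$.

Let $K\ge1$ bound all the iterates up to cycle $n$ for this $z$. Put $k(x,u)=0$ if $u=u^z(x)$, and $k(x,u)=3K$ otherwise. Then $u^z$ attains the minimum in (2) at every vector bounded by $K$. So the nonlinear iterates coincide with the linear ones, and $V=V_{p^z}$. Q.E.D.

The restriction $d\ge3$ is necessary, by the classical argument behind [5]. Let $d=2$ and $0\le V\le1$. Let $\Delta_1,\Delta_2$ be the second difference matrices on $S$ with zero boundary values. Take $\Omega_{nn}=\Omega=-4(\Delta_1+\Delta_2)^{-1}$, and let all other $\Omega_{nj}$ be zero.

For any $W,W'$ there is a $p\in\mathcal P$ with

$$r(W')-r(W)=(p_1\Delta_1+p_2\Delta_2)(W'-W).$$

Since $p_1+p_2=1/2$, it follows that

$$r(V^{n+1})=(p_1-\tfrac14)(\Delta_1-\Delta_2)\,\Omega\, r(V^n).$$

The $\Delta_i$ commute and are negative definite. So the Euclidean norm of the residual is multiplied by at most $1-4a$ at each cycle. Its initial value is at most $4N$, and the bound on the mean exit time gives $|W-V|\le2N^2|r(W)|$. Hence $|V^n-V|\le8N^3(1-4a)^n$, and $O(\log N)$ cycles suffice.

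## 5. A Network which Computes a Parity

We first describe a degenerate walk, which moves only one coordinate at each point. It obtains signs by visiting certain boxes. In Section 6 each box is filled with a small copy of the whole construction.

Let $m$ be a large integer, and set

$$
\varepsilon=\frac1{48m},\quad D=18m+6,\quad U=10D,\quad \ell=\lceil D^{1/d}\rceil,\quad \Pi=16\ell U,\quad R=\lceil\sqrt{m\ell}\,\log m\rceil .
$$

Note that

$$
\frac{\log m}{\log R}\to\frac{2d}{d+1}\qquad\text{as }m\to\infty. \tag{6}
$$

**Stages.** The walk is to read $3m$ signs, in $m$ consecutive triples, and form the product of the $m$ majorities. Number the reachable stages of this calculation by $s=6t+\mu\le D$. Here $t$ is the number of signs already read. The number $\mu\in\{1,\dots,6\}$ records the product of the completed majorities and the number of plus signs in the current triple. The initial stage is $s=1$.

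A stage with $t=3m$ is *final*, and has the computed product as its sign. Every other stage belongs to the triple $J(s)=\lfloor t/3\rfloor+1$. It has successors $s^+,s^-\in(s,s+11]$, according to the sign read next.

**Boxes and shafts.** Choose distinct points $v(1)=0,v(2),\dots,v(D)$ of $\{0,\dots,\ell-1\}^d$, with consecutive points adjacent. Put

$$c(s)=16U\,v(s)+(8U+s)(1,\dots,1).$$

For a nonfinal stage $s$, the *boxes of type $s$* are the open cubes $|y-c|<U$ with centers $c\in c(s)+\Pi\mathbb Z^d$. Distinct centers are at least $16U-D$ apart.

Call $y_1$ the *height*, and call the other coordinates *horizontal*. A *shaft of type $s$* is a vertical line on which $y_j\equiv s\pmod{16U}$ for all $j\ge2$.

**The itinerary.** To *move* a coordinate is to let it take fair steps $\pm1$ while the others rest.

**(I1)** From the origin, move $y_2,\dots,y_d$ in turn until each is $\equiv1\pmod{16U}$. The walk is then on a shaft of type 1. Later motions "to a shaft" are made in the same way, and each is followed by (I2).

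**(I2)** On a shaft of type $s$, move $y_1$ until $y_1\equiv c_1(s)-4U\pmod\Pi$.

- If $s$ is final, then from now on move only $y_2$ if its sign is plus, and only $y_3$ if it is minus. This is the *final motion*.
- Otherwise move $y_2,\dots,y_d$ in turn until $y_j\equiv c_j(s)\pmod\Pi$. The walk is then at $c-4Ue_1$, where $c$ is the center of a box of type $s$. Go to (I3).

**(I3)** Move $y_1$ until it equals $c_1$ or $c_1-5U$. This vertical segment is the *axis* of the box. At its lower end, move $y_2,\dots,y_d$ in turn to a shaft of type $s$.

**(I4)** At the center $c$, jump to a lattice point on the boundary of the box. The law of the jump is specified below.

**(I5)** There are three cases after the jump.

- In the interior of the top or bottom face, move $y_2$ until $|y_2-c_2|=U$, and then use the next case. However, if the walk is ever at $c-Ue_1$, it resumes (I3).
- If $|y_2-c_2|=U$, a plus sign is read. Move $y_1$ until $|y_1-c_1|=2U$. Then move $y_3,\dots,y_d,y_2$, in this order, to a shaft of type $s^+$.
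- At any other boundary point, a minus sign is read. Move $y_1$ until $|y_1-c_1|=3U$. Then move $y_2,\dots,y_d$ to a shaft of type $s^-$.

The points at which the vertical steps of (I5) are taken form the *plus wall* and the *minus wall* of the box.

The next lemma says that the itinerary needs no memory. It is here that a third dimension is essential.

**Lemma 1.** *There is a function $\iota:\mathbb Z^d\to\{1,\dots,d\}$ such that the itinerary moves coordinate $\iota(y)$ whenever it is at a point $y$ other than a center. It can be taken equal to $1$ on the half-line $\{-te_1:t\ge1\}$. No unit step of the itinerary meets an open box, except along the axis of that box.*

*Proof.* Horizontal steps are taken only at the heights

$$0,\qquad c_1\pm U,\qquad c_1\pm2U,\qquad c_1\pm3U,\qquad c_1-4U,\qquad c_1-5U,$$

where $c_1\equiv8U+s\pmod{16U}$. Since $1\le s\le D<U$, the height determines both $s$ and the instruction. The position then determines the coordinate. It is either fixed by the instruction, or is the first one in the prescribed order which has not reached its goal.

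Vertical steps are taken on shafts, axes and walls. Regard the half-line as part of a shaft of type 0. We must show that no point is used for both a horizontal and a vertical step.

Consider a horizontal step of (I2), including the final motion, or of (I3). No wall reaches its height. Since $d\ge3$, some horizontal coordinate is resting, and it is $\equiv s\pmod U$. On a shaft or axis of type $s'$, all horizontal coordinates are $\equiv s'\pmod U$. So only shafts and axes of type $s$ can be met. In (I2), the vertical motion on these shafts ends at this height, and the axes are the goal of the horizontal motion. In (I3) the two roles are exchanged. Thus there is no conflict.

In (I1) the resting horizontal coordinates are $\equiv0$ or $1\pmod{16U}$. No wall or axis reaches height 0. The half-line lies below this height, and the shafts of type 1 are the goal. Again there is no conflict.

The horizontal steps of (I5) are within $9U$ of $c$. The walls and axes of other boxes are farther away. In the interior of the top or bottom face, the only vertical step is at $c-Ue_1$, and this was provided for. It remains to consider the heights $c_1\pm2U$ and $c_1\pm3U$.

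- At these heights some resting horizontal coordinate has $|y_j-c_j|\ge U$. So the axis is avoided.
- At heights $c_1\pm2U$, only the minus wall continues vertically. It has $|y_2-c_2|<U$ and $|y_3-c_3|\le U$. The horizontal motion has $|y_2-c_2|=U$ or $|y_3-c_3|>U$, and so avoids it. At heights $c_1\pm3U$, neither wall continues.
- Before the last coordinate is moved, it rests within $U$ of the corresponding coordinate of $c$, so no shaft is met. While it is moved, the resting horizontal coordinates are $\equiv s^\pm\pmod{16U}$, so only the goal is met.

This defines $\iota$ wherever it is needed; elsewhere it is arbitrary. The last assertion follows from the list of heights and the positions of the shafts and walls. Q.E.D.

Let $\zeta\in\{-1,1\}^m$. A jump in a box of type $s$ is *correct* if it lands in the interior of a face normal to $e_2$ when $\zeta_{J(s)}=1$, or normal to $e_3$ when $\zeta_{J(s)}=-1$.

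A *network walk with input $\zeta$* is any adapted process which follows the itinerary and whose jumps satisfy two conditions. Given the past, the mean displacement of a jump has norm at most 1, and the jump is correct with probability at least $1-2\varepsilon$. Call each execution of (I3) an *attempt*.

**Lemma 2.** *Let $m$ be large. With probability at least $1-\varepsilon/2$, a network walk begins the final motion with sign $\chi(\zeta)$, after at most $100m$ attempts, and without having left $\{|y|\le RU/4\}$.*

*Proof.* Constants in this proof depend only on $d$.

An attempt reaches the center with probability at least $1/5$. So it leads to the reading of a sign with conditional probability at least $1/10$. Only $3m$ signs are needed. The probability that $100m$ attempts do not suffice is therefore exponentially small in $m$.

The sign read at stage $s$ equals $\zeta_{J(s)}$ if the first jump of that stage is correct. Hence the probability that some triple has a wrong majority is at most $3m(2\varepsilon)^2=\varepsilon/4$.

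Follow the walk until the final motion or attempt $100m+1$ begins. Its path consists of at most $Cm$ jumps and *runs*, a run being the motion of one coordinate to its goal. Each run is a simple random walk stopped at the ends of an interval of length at most $\Pi$.

One end of this interval is within $CU$ of the starting point. This is clear except in (I2). There it holds because $v(1)=0$, because $|v(s^\pm)-v(s)|\le11$, and because every later entry to a shaft is within $9U$ of the center of the box just left.

So a run has mean displacement zero and variance at most $CU\Pi$. A jump has length $U$. After the conditional means of the jumps are subtracted, each coordinate is a martingale at the ends of the runs and jumps. Its increments are bounded by $\Pi$, and their conditional variances sum to at most $\sigma^2=Cm\ell U^2$.

By Freedman's inequality [14], such a martingale reaches absolute value $t$ with probability at most $2\exp(-t^2/(2\sigma^2+2\Pi t))$. For $t=RU/8$ and large $m$, this is at most $2\exp(-(\log m)^2/C)$, which is $o(\varepsilon)$. The subtracted means and the excursion within a run add at most $100m+\Pi\le RU/8$. The lemma follows on adding the three probabilities. Q.E.D.

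## 6. The Uniformly Elliptic Chain

Fix $m$ so that Lemma 2 holds and, by (6), so that $\log m/\log R>\gamma$. Let $b$ be a large integer, to be chosen depending only on $m$ and $d$, and put $a=b^{-2}$.

Under (1), the coordinates which are not chosen also move. The following lemma keeps them in place.

**Lemma 3.** *Let $Y_n$ be a coordinate of the chain (1), let $\tau$ be a stopping time, and let $\theta$ and $w\ge1$ be integers. Suppose that, before $\tau$, this coordinate is never chosen while $|Y_n-\theta|\le w$. Then, for $\lambda>0$,*

$$
\Pr\Big\{\max_{n\le\tau}|Y_n-\theta|\ge\lambda\Big\}\le\frac{\max(|Y_0-\theta|,w)+a\,E\tau/w}{\lambda}. \tag{7}
$$

*Proof.* Let $\phi(y)=(y^2+w^2)/(2w)$ for $|y|\le w$, and $\phi(y)=|y|$ otherwise. Then $|y|\le\phi(y)\le\max(|y|,w)$. The second difference of $\phi$ is at most $1/w$ for $|y|\le w$, and is zero elsewhere. Thus $\phi(Y_n-\theta)-an/w$ is a supermartingale up to $\tau$. Stop it when $|Y_n-\theta|\ge\lambda$. Q.E.D.

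**The controls.** For $\nu\ge0$ put

$$w_\nu=R^\nu,\qquad L_\nu=bR^\nu,\qquad H_\nu=RUL_\nu,\qquad B_\nu=\{x:|x|<H_\nu-w_{\nu+1}\}.$$

The points of $L_\nu\mathbb Z^d$ are the *nodes* of level $\nu$.

For $\nu\ge1$, the *cells* of level $\nu$ are the sets $L_\nu c+B_{\nu-1}$, where $c$ is the center of a box and $|c|\le RU/2$. Since $H_{\nu-1}=UL_\nu$, a cell is a box magnified by $L_\nu$, with a layer of thickness $w_\nu$ removed. There are no cells at level 0.

We define a feedback control $u_\nu^z$ on $\mathbb Z^d$ for each vector $z$ of $m^\nu$ signs. For $\nu\ge1$, split $z$ into $m$ equal blocks $z(1),\dots,z(m)$. The first applicable rule is used.

**(R1)** If $x$ is in a cell $L_\nu c+B_{\nu-1}$ of type $s$, choose $u_{\nu-1}^{z(J(s))}(x-L_\nu c)$.

**(R2)** If some coordinate of $x$ is at distance greater than $w_\nu$ from $L_\nu\mathbb Z$, choose the first such coordinate.

**(R3)** Otherwise $x$ is within $w_\nu$ of a node $L_\nu y$. Choose $\iota(y)$.

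At level 0, replace $\iota$ by the function which is 1 on the half-line of Lemma 1, and elsewhere is 2 if $z=1$ and 3 if $z=-1$. The itinerary at level 0 consists of the final motion alone.

By induction, $u_\nu^z(x)$ depends on at most one entry of $z$.

**Lemma 4.** *If $b$ is large enough, the following holds for all $\nu$ and $z$. Start the chain controlled by $u_\nu^z$ within $w_{\nu+1}$ of the origin. Let $H$ be an integer with $H_\nu-w_{\nu+1}\le H\le RH_\nu$. With probability at least $1-\varepsilon$, the chain leaves $\{|x|<H\}$ through coordinate 2 if $\chi(z)=1$, or through coordinate 3 if $\chi(z)=-1$, with every other coordinate at most $H_\nu/2$ in absolute value.*

*Proof.* We use induction on $\nu$, and show that the successive nodes approached by the chain nearly form a network walk.

Write $L,w$ for $L_\nu,w_\nu$, and $L',w'$ for $L_{\nu-1},w_{\nu-1}$. At level 0 take $L'=L$ and $w'=w$. Put $\lambda=L'/4$, and take $b>4R^2$, so that $\lambda>w_{\nu+1}$. Constants in $O(\cdot)$ depend on $m$ and $d$, but not on $\nu$ or $b$.

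Lemma 3 will be used with width $w'$, with initial distance at most $w_{\nu+1}$, and with stopping times bounded by the exit time from a set of diameter $O(L)$. Such times have mean $O(L^2)$. Since $aL^2=w^2$, the right side of (7) is then $O(1/b)$.

We need one observation.

> **(∗)** Suppose that $x$ is not within $w$ of a node. Suppose also that $x$ is either outside all cells, or in a cell and within $\lambda$ of the boundary of its magnified box. Then the chosen coordinate is at distance greater than $w'$ from $L\mathbb Z$.

Outside the cells this is (R2). In the second case, some coordinate has a distance in $(w,\lambda]$ from a face, and so is farther than $w'$ from $L'\mathbb Z$. No cell of level $\nu-1$ is this near a face. Hence (R2) applies at level $\nu-1$. Since $L\mathbb Z\subset L'\mathbb Z$, (∗) follows.

*A unit step.* Let $y$ be a point of the itinerary other than a center, and let $i=\iota(y)$. Start the chain within $w$ of $Ly$, or within $w_{\nu+1}$ for the first step. Let $\tau$ be the first time that it comes within $w$ of another node, or leaves the $\lambda$-neighborhood of the segment from $L(y-e_i)$ to $L(y+e_i)$. We claim that, before $\tau$,

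$$
\begin{aligned}
&\text{a coordinate }j\ne i\text{ is not chosen while }|x_j-Ly_j|\le w',\\
&\text{coordinate }i\text{ is not chosen while }|x_i-L(y_i\pm1)|\le w'.
\end{aligned}\tag{8}
$$

This is clear where (∗) applies. It is also clear at points outside the cells and within $w$ of $Ly$, where $i$ is chosen.

In the remaining case $x$ is in a cell, and the segment meets the open magnified box. By Lemma 1 the segment lies on the axis, and $i=1$. Relative to the center of the cell, $x$ is then within $\lambda$ of the closed negative $x_1$-axis, which is far from the cells of level $\nu-1$. So (R2) or (R3) applies at level $\nu-1$.

Rule (R2) is consistent with (8). Under (R3), $x$ is within $w'$ of a node of level $\nu-1$ on that half-line. Because $\tau$ has not occurred, this node is neither the center nor one of $L(y\pm e_1)$. So coordinate 1 is chosen, and (8) again holds.

Apply Lemma 3 to each coordinate $j\ne i$. Apply it also to coordinate $i$, from the first time that it equals $L(y_i+1)$, and likewise for $L(y_i-1)$. With probability $1-O(1/b)$, the chain is stopped within $w$ of one of the nodes $L(y\pm e_i)$. Since coordinate $i$ is a martingale, each of them has probability $\frac12+O(1/b)$.

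*A jump.* Start the chain within $w$ of the center $Lc$ of a cell of type $s$, and let it run until it leaves the cell at a point $x$. One coordinate $x_j$ is then at distance $w$ from a face of the magnified box.

Let $Q$ be the part of that face on which each other coordinate $i$ lies between $L\lfloor x_i/L\rfloor$ and $L\lceil x_i/L\rceil$. Continue until the chain comes within $w$ of a node, or leaves the $\lambda$-neighborhood of $Q$. Until then (∗) applies.

Use Lemma 3 for coordinate $j$, and for each other coordinate from the time that it reaches an end of its interval. With probability $1-O(1/b)$, the chain is stopped within $w$ of a corner of $Q$. This corner is a node on the boundary of the magnified box. **This conclusion holds wherever the chain left the cell**, so a failure at a lower level does not destroy the record of the current stage.

By the induction hypothesis, the resulting jump is correct for the input $\zeta_J=\chi(z(J))$ with probability at least $1-\varepsilon-O(1/b)$. The displacement of the chain has mean zero and size $O(L)$. Hence, given that a corner is reached, the jump has mean $O(1/b)$ in units of $L$. For large $b$, both conditions on the jumps of a network walk are met.

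*Conclusion.* By the strong Markov property, the sequence of nodes can be coupled with a network walk with input $\zeta$ so that, at each step or jump, they first separate with conditional probability $O(1/b)$.

Follow the network walk until the event of Lemma 2 has failed, or until the moving coordinate of the final motion reaches absolute value $R^2U+1$. All boxes visited up to then carry cells. There are $O(1)$ runs, each confined to an interval of length $O(1)$. So the mean number of steps is $O(1)$, and the total probability of separation is $O(1/b)$. Choose $b$ to make it at most $\varepsilon/2$. This choice does not depend on $\nu$.

With probability at least $1-\varepsilon$, there is no separation and the event of Lemma 2 holds. The chain then stays in $\{|x|\le RUL/4+2UL\}$ until the final motion, and this set lies in $\{|x|\le H_\nu/2\}$. During the final motion, the other coordinates remain bounded by $H_\nu/2$, while the moving coordinate passes $RH_\nu$ in absolute value. The sign of the final motion is $\chi(\zeta)=\chi(z)$.

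At level 0 there are only unit steps, so no induction hypothesis is needed. Q.E.D.

*Proof of Theorem 1.* Given $N\ge H_0$, choose $\nu$ with $H_\nu\le N<RH_\nu$. Put $M=m^\nu$ and $u^z=u^z_\nu$. Property (i) was noted above. Property (ii) is Lemma 4 with $H=N$, since $\varepsilon\le0.1$. Finally,

$$M\ge\Big(\frac N{R^2Ub}\Big)^{\log m/\log R}\ge N^\gamma$$

for all large $N$. Q.E.D.

## Conclusions

For the controlled walk (1), the value of acceleration matrices chosen independently of the costs depends sharply on the dimension. In the plane, one matrix reduces the number of cycles to $O(\log N)$. For $d\ge3$ and any $\gamma<2d/(d+1)$, there is an ellipticity constant for which every choice of matrices needs $N^\gamma$ cycles on some cost. In particular, no exponent below that of the Jacobi iteration is valid for all dimensions and all ellipticity constants.

The result concerns the worst case. The constant $a$ is very small, the optimal controls vary on all scales down to the mesh, and the penalty in Theorem 3 depends on the procedure. For fixed $d$, a gap remains between $2d/(d+1)$ and $2$.

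The theorems do not cover policy iteration with exact evaluation, or Krylov and Anderson procedures whose parameters are computed from the iterates. Some restriction on the dependence upon $p$ is unavoidable, since linear problems for Markov chains can be solved in almost linear time by methods adapted to the particular chain [15]. Theorem 2 shows that a procedure of the form (3) can be that fast only by using the coefficients in a way which is neither local nor uniformly analytic with moderate bounds.
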